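# Near-Optimal Trade-Offs in Stochastic Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic event triggers keep the estimation error Gaussian, so their communication rate and LQG cost have closed forms. We bound how far the resulting trade-off must lie from the optimal one. The setting is a stabilizable and detectable discrete-time LQG problem with a steady-state Kalman filter at the sensor and a lossless, delay-free channel. Performance is the average cost in excess of the cost with permanent communication. For every rate budget $r\in(0,1]$ we construct a stochastic trigger with age-dependent weights whose excess cost is at most $\mathrm e\cdot\min\{4,r^{-2}\}$ times that of any causal scheduler, encoder and controller with the same budget. The factor does not depend on the plant, which may be unstable and of any order. No Gaussianity-preserving design attains a factor below $\mathrm e$ for all plants and rates, and the bound is sharp as $r\to1$. Time-triggered schedules and the constant-weight trigger of Demirel, Leong, Gupta and Quevedo admit no such universal factor.

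## I. Introduction

A sensor that shares a network or runs on a battery should transmit only when its data are useful. Event-triggered control is built on this idea [2]. Its basic quantitative question is how small the control cost can be at a given average communication rate.

Explicit answers are available for special plants. For a scalar continuous-time integrator, optimal triggering improves on periodic sampling by a factor of three [3]. For $n$-dimensional integrators the factor lies between $1+2/n$ and $3$, while general plants lead to a free-boundary problem whose solution on a grid has complexity exponential in $n$ [4]. The structure of optimal schedulers and receivers is studied in [5], [6] for scalar plants and in [7]–[9] for vector plants. We use none of these structural results.

Stochastic triggers [10] are much easier to analyze because they preserve Gaussianity. Demirel, Leong, Gupta and Quevedo [1] let the sensor stay silent with probability $\exp(-\lambda|\varepsilon_k|^2)$, where $\varepsilon_k$ is the mismatch between the sensor's and the controller's estimates. Their main theorem gives the infinite-horizon LQG cost of this rule in closed form. Stochastic triggers that improve on periodic sampling are constructed in [11], [12], and stochastic and deterministic triggers are compared for scalar plants in [13]. These results leave open how much is lost against the best possible design for a general plant.

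The closest approximation guarantee that we know is due to Cogill, Lall and Hespanha [14]. Their deterministic threshold is within a factor of six of the optimum for a weighted sum of estimation error and rate. Related performance bounds for unstable plants appear in [15]. A guarantee for the weighted sum allows the design to transmit more often than its competitor, so it does not bound the cost ratio at a prescribed rate. Our constant $4\mathrm e\approx10.87$ is larger than six, but it allows no additional transmissions.

*Contributions.* We extend the trigger of [1] by letting its weight depend on the time since the last transmission. Under Assumption 1 below, we prove the following.

1. At every rate $r$, an explicit choice of weights has excess cost within the factor $\mathrm e\cdot\min\{4,r^{-2}\}$ of the optimum. Competitors may use nonlinear control, arbitrary packets and signaling through silence. The closed forms of [1] are retained.
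2. The best factor that Gaussianity-preserving designs can guarantee over all plants tends to exactly $\mathrm e$ as $r\to1$. For plants made of $\nu$ identical decoupled subsystems, the best factor valid at all rates tends to $\mathrm e$ as $\nu\to\infty$.
3. The trigger of [1], even with its best parameter and time-out, can lose a factor $n/24$ on a plant of order $n$. Time-triggered schedules can lose an unbounded factor already for $n=1$.

*Outline.* Section II sets up the problem and Section III states the results. Section IV works through an example, and Section V concludes. All proofs are in the Appendix.

## II. Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $x_+=\max\{x,0\}$.

*Process model.* The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$. The Gaussian initial state and the white noises $w_k\sim\mathcal N(0,W)$ and $v_k\sim\mathcal N(0,V)$ are mutually independent, and $V\succ0$. The cost weights are $Q\succeq0$ and $R\succ0$.

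**Assumption 1.** The pairs $(A,B)$ and $(A,W^{1/2})$ are stabilizable. The pairs $(A,C)$ and $(A,Q^{1/2})$ are detectable. As in [1], the Kalman filter starts in steady state.

Let $S$ and $P$ be the stabilizing solutions of the control and filtering Riccati equations, and put
$$\bar R=B^\top SB+R,\quad L=\bar R^{-1}B^\top SA,\quad H=\bar R^{1/2}L,\quad M=H^\top H,$$
$$\Pi=PC^\top(CPC^\top+V)^{-1}CP .$$

*Control architecture.* At each step the sensor either sends a packet ($\sigma_k=1$) or stays silent ($\sigma_k=0$). Packets arrive without loss or delay. We set $\sigma_0=1$, which does not affect averages.

**Definition 2 (Admissible design).** The sensor has a private random seed, and it shares a second seed with the controller. The seeds are independent of each other, of $x_0$ and of the noises. Let $\mathcal I^s_k$ be generated by both seeds and $y_0,\dots,y_k$. Let $\mathcal I^c_k$ be generated by the shared seed, $\sigma_0,\dots,\sigma_k$ and the packets received up to time $k$. A design is *admissible* if $\sigma_k$ and the packet are $\mathcal I^s_k$-measurable and $u_k$ is $\mathcal I^c_k$-measurable.

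Under every admissible design, the Kalman estimate $\hat x^s_k=\mathbf E[x_k\mid\mathcal I^s_k]$ satisfies
$$\hat x^s_k=A\hat x^s_{k-1}+Bu_{k-1}+\eta_k. \tag{1}$$
The vectors $\eta_k\sim\mathcal N(0,\Pi)$ are i.i.d. and do not depend on the design, and $\eta_{k+1},\eta_{k+2},\dots$ are independent of $\mathcal I^s_k$. The error $x_k-\hat x^s_k$ is independent of $\mathcal I^s_k$ and has covariance $P-\Pi$. These standard facts hold because the sensor can reconstruct all past inputs.

A design is *time-triggered* if $(\sigma_k)$ is a function of the seeds. It *preserves Gaussianity* if, whenever $\sigma_k=0$, the law of $\hat x^s_k$ given $\mathcal I^c_k$ is Gaussian.

*Scheduler and controller.* A *stochastic trigger* is given by weights $Y_1,Y_2,\ldots\succeq0$ and a time-out $\mathrm T\in\{0,1,\dots,\infty\}$. Its packets contain $\hat x^s_k$. The controller's estimate is $\hat x^c_k=\hat x^s_k$ if $\sigma_k=1$, and $\hat x^c_k=A\hat x^c_{k-1}+Bu_{k-1}$ otherwise. The sensor forms the comparison error
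$$\varepsilon_k=\hat x^s_k-A\hat x^c_{k-1}-Bu_{k-1}.$$
If the previous transmission was at time $k-t$, the sensor uses a fresh private coin and stays silent with probability
$$\exp(-\varepsilon_k^\top Y_t\varepsilon_k)\quad\text{if }t\le \mathrm T,\qquad 0\quad\text{if }t>\mathrm T. \tag{2}$$
The input is $u_k=-L\hat x^c_k$. The trigger of [1] has $Y_t=\lambda I$ and $\mathrm T<\infty$.

*Performance criterion.* The cost and the communication rate are
$$J=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbf E[x_k^\top Qx_k+u_k^\top Ru_k],\qquad \bar\sigma=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbf E\sigma_k.$$
With permanent communication, the optimal cost is $J_0=\operatorname{Tr}(SW)+\operatorname{Tr}(M(P-\Pi))$. The *excess cost* is $\Delta=J-J_0$, and the optimal trade-off is
$$\Delta^\star(r)=\inf\{\Delta:\ \text{the design is admissible and }\bar\sigma\le r\}.$$
An approximation factor for $\Delta$ implies the same factor for $J$.

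## III. Main Results

We first evaluate a general stochastic trigger and choose its weights. We then derive a lower bound for all admissible designs and express it through the quantities that describe our trigger.

**Lemma 3 (Excess cost).** Let $\delta_k=|\bar R^{1/2}u_k+H\hat x^s_k|^2$. Every admissible design satisfies
$$\Delta\ge\liminf_{N\to\infty}\frac1N\sum_{k<N}\mathbf E\delta_k .$$
Equality holds if $\mathbf E\delta_k$ is bounded and these averages converge.

Let $z_0=0$ and $z_t=Az_{t-1}+\eta_t$. This is the comparison error in the absence of transmissions. Put
$$c_t=|Hz_t|^2,\qquad d_t=\mathbf Ec_t=\sum_{j<t}\operatorname{Tr}\big(MA^j\Pi (A^j)^\top\big).$$
The sequence $d_t$ is nondecreasing, with limit $d_\infty\le\infty$. Let $h_0=\min\{t:d_t>0\}$, with $h_0=\infty$ if $d_\infty=0$.

For a stochastic trigger, start from $\Sigma_0=0$ and $q_0=1$, and define
$$\begin{aligned}\Theta_t&=A\Sigma_{t-1}A^\top+\Pi, & \Sigma_t&=(I+2\Theta_tY_t)^{-1}\Theta_t,\\ q_t&=q_{t-1}\det(I+2\Theta_tY_t)^{-1/2},\quad & m_t&=\operatorname{Tr}(M\Sigma_t),\end{aligned}\tag{3}$$
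except that $q_t=0$ for $t>\mathrm T$. The next theorem is a routine extension of the formulas of [1]; see also [11], [12].

**Theorem 4 (Communication rate and control performance).** Suppose that $\sum_tq_t$ and $\sum_tq_tm_t$ are finite. Then the trigger (2) preserves Gaussianity, the input $u_k=-L\hat x^c_k$ is optimal for it, and
$$\bar\sigma=\frac1{\sum_{t\ge0}q_t},\qquad \Delta=\frac{\sum_{t\ge1}q_tm_t}{\sum_{t\ge0}q_t}. \tag{4}$$

We now choose the weights. Let $\bar m_t(\lambda)$ be the value of $m_t$ in (3) when all weights equal $\lambda M$.

**Definition 5 (Level-$b$ trigger).** For $0<b<d_\infty$, the *level-$b$ trigger* has $\mathrm T=\infty$ and
$$Y_t=\lambda_tM,\qquad \lambda_t=\min\{\lambda\ge0:\ \bar m_t(\lambda)\le b\}. \tag{5}$$
Its rate and excess cost are denoted by $r_b$ and $\Delta_b$.

Each $\lambda_t$ can be found by scalar bisection on the recursion (3). For this trigger, put
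$$h=\min\{t:d_t>b\},\qquad a_t=\sum_{s=1}^{t}m_s,\qquad Z_t=\lambda_ta_{t-1}.$$
Let $\nu\ge1$ be any number such that
$$\nu\,\|H\Sigma_tH^\top\|\le m_t\qquad\text{for all }t\ge1. \tag{6}$$
The choice $\nu=1$ is always allowed. If $A,B,C,W,V,Q,R$ are each block diagonal with $\nu$ identical blocks, then (6) holds with that $\nu$.

**Lemma 6 (Properties of the weights).** The level-$b$ trigger is well defined and has the following properties.

(a) The sequence $\lambda_t$ is nondecreasing, and $\lambda_t>0$ exactly when $t\ge h$.

(b) For $t<h$ we have $q_t=1$ and $m_t=d_t\le b$. For $t\ge h$ we have $b\le m_t\le b(1+2Z_t/\nu)$.

(c) We have $q_t\le q_{t-1}\mathrm e^{-\lambda_tm_t}$, and both sums in Theorem 4 are finite.

(d) The map $b\mapsto r_b$ is continuous and takes every value in $(0,1/h_0)$.

For the lower bound we let the scheduler see all future noise, which is a perfect-information relaxation in the sense of [16]. For $\rho>0$, define
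$$G(\rho)=\sup_{o_1,o_2,\dots}\ \mathbf E\Big[\sup_{t\ge0}\sum_{i=1}^t\big(\rho-|Hz_i+o_i|^2\big)\Big].$$
The offsets $o_i$ are deterministic vectors. They account for anything the controller may infer from silence.

**Lemma 7 (Converse).** For all $\rho>0$ and $r\in(0,1]$,
$$\Delta^\star(r)\ge\rho(1-r)-rG(\rho), \tag{7}$$
$$\Delta^\star(r)\ge\rho(1-r)-\mathbf E(\rho-c_1)_+. \tag{8}$$

The next three lemmas bound $G$ in terms of the level-$b$ trigger.

**Lemma 8 (Small errors).** Let $g$ be a centered Gaussian vector whose covariance has trace $m\ge\mathrm e$ and largest eigenvalue $s$. If $0\le\lambda\le1/(2s)$, then
$$\mathbf E\big[(1-|g|^2)_+\,\mathrm e^{\lambda|g|^2}\big]\le\min\Big\{\frac{4}{3\sqrt{2\pi m}},\ \frac{2s}{\mathrm e\,m}\Big\}.$$

**Lemma 9 (Gain from foresight).** Consider the level-$b$ trigger with $b=\mathrm e$. Let $\psi(m)$ be either $\frac43(2\pi m)^{-1/2}$ or the constant $2/(\mathrm e\nu)$. Put $\psi_0=\psi(\mathrm e)$ and
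$$f(m)=\frac1m\Big(1-\frac{\psi_0}{\mathrm e-1}-\psi(m)\Big),\qquad m\ge \mathrm e.$$
Then
$$G(1)\le\sum_{t\ge1}q_t-\sum_{t\ge1}q_tm_t\,f(\max\{m_t,\mathrm e\}).$$

The conditional cost $m_t$ may overshoot the level $b$. By Lemma 6(b), a large overshoot requires a large weight, and a large weight soon causes a transmission. The following lemma quantifies this.

**Lemma 10 (Overshoot).** For the level-$b$ trigger, draw $t\ge1$ with probability proportional to $q_tm_t$, and let $Z=Z_t$. Let $\xi$ be exponential with mean one. If $\Phi\in C^2[0,\infty)$ is convex and $\Phi'(\infty)=0$, then $\mathbf E\Phi(Z)\ge\mathbf E\Phi(\xi)$.

We can now state the main result.

**Theorem 11 (Near-optimal trade-off).** Under Assumption 1, for every $r\in(0,1]$ there is a stochastic trigger, with weights that are multiples of $M$, for which (4) holds and
$$\bar\sigma\le r,\qquad \Delta\le\mathrm e\cdot\min\{4,\,r^{-2}\}\cdot\Delta^\star(r). \tag{9}$$
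More precisely:

(a) For every $b\in(0,d_\infty)$, we have $\Delta_b\le4\mathrm e\,\Delta^\star(r_b)$.

(b) If (6) holds with $\nu\ge2$, then $\displaystyle\Delta_b\le\mathrm e\,\frac{\nu+2}{\nu-6/5}\,\Delta^\star(r_b)$.

(c) If $d_1>0$ and $1/2<r<1$, the trigger with $\mathrm T=1$ and $Y_1=\lambda M$, tuned to rate $r$, has $\Delta\le\mathrm e\,r^{-2}\Delta^\star(r)$.

**Remark 12.** Part (a) turns (4) into a two-sided estimate of the optimal trade-off:
$$\Delta_b/(4\mathrm e)\le\Delta^\star(r_b)\le\Delta_b .$$
Evaluating it requires only the $n\times n$ recursion (3) and scalar searches.

The last theorem shows that the factor $\mathrm e$ is necessary, and that two simpler classes of schedulers admit no universal factor.

**Theorem 13 (Limitations).**

(a) Let $A,B,C,W,V,Q,R$ all equal $I_n$. Let $\Delta^{\rm G}(r)$ be the infimum of $\Delta$ over Gaussianity-preserving designs with $\bar\sigma\le r$. Then
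$$\liminf_{r\uparrow1}\frac{\Delta^{\rm G}(r)}{\Delta^\star(r)}\ge\gamma_n:=\frac{1+n/2}{\Gamma(1+n/2)^{2/n}},\qquad \lim_{n\to\infty}\gamma_n=\mathrm e.$$

(b) Let $\Delta^{\rm T}(r)$ be the corresponding infimum over time-triggered designs. For every plant satisfying Assumption 1 with $h_0<\infty$, we have $\Delta^\star(r)/\Delta^{\rm T}(r)\to0$ as $r\uparrow1/h_0$.

(c) For every $n\ge2$ there are a plant of order $n$ and a rate $r$ with $\Delta^\star(r)>0$ for which the following holds. Every trigger with constant weight $Y_t=\lambda I$, $\lambda>0$, any time-out and $\bar\sigma\le r$ has $\Delta\ge(n/24)\,\Delta^\star(r)$.

**Remark 14.** By (9) and Theorem 13(a), the worst ratio $\Delta^{\rm G}(r)/\Delta^\star(r)$ over plants with $\Delta^\star(r)>0$ tends to $\mathrm e$ as $r\to1$. For plants with $\nu\ge2$ identical blocks, the worst ratio over all rates lies between $\gamma_\nu$ and $\mathrm e(\nu+2)/(\nu-6/5)$, and both tend to $\mathrm e$. In the example for part (c), $M$ is a multiple of $I$. Replacing $\lambda I$ by $\lambda M$ in [1] therefore does not remove the loss.

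## IV. Numerical Example

Consider the scalar plant with $A=B=C=W=V=Q=R=1$. Here $M=\Pi=1$ and $d_t=t$. The numbers below only illustrate the formulas and are not used in the proofs.

For $b=2$, the trigger is always silent during the two steps after a transmission. Equations (3) and (5) then give the following rounded values.

| $t$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\lambda_t$ | 0 | 0 | 0.055 | 0.073 | 0.079 | $1/12$ |
| $m_t$ | 1 | 2 | 2.25 | 2.21 | 2.13 | 2 |
| $q_t$ | 1 | 1 | 0.87 | 0.71 | 0.58 | 0 |

By (4), $r_b\approx0.13$ and $\Delta_b\approx1.68$. Periodic sampling with period seven transmits more often and has $\Delta=3$.

At $r=0.9$, the trigger of Theorem 11(c) has $\lambda=40$ and $\Delta=1/810\approx1.2\cdot10^{-3}$. The proof of that part shows that every admissible design has $\Delta\ge10^{-3}/\mathrm e\approx3.7\cdot10^{-4}$. Every time-triggered design has $\Delta\ge0.1$.

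## V. Conclusions and Discussions

With age-dependent weights, a stochastic trigger keeps the closed-form analysis of [1] and comes within a universal factor of the optimal excess cost at the same rate. The best factor valid for all plants and all rates lies between $\mathrm e$ and $4\mathrm e$. We have not determined it, although the sharp value is $\mathrm e$ in the two limits of Remark 14. The analysis counts packets rather than bits, and it does not cover losses or delays.

## VI. Appendix: Proofs

We use the following form of Anderson's inequality [17]. If $g$ is a centered Gaussian vector and $F\ge0$ is even and log-concave, then $\mathbf EF(g+o)\le\mathbf EF(g)$ for every fixed vector $o$.

We also use one representation repeatedly. Fix an admissible design and a time $s$, and put $z_{s,t}=\sum_{j=1}^tA^{t-j}\eta_{s+j}$. The inputs that the controller would apply after time $s$, if no further packet arrived, are $\mathcal I^c_s$-measurable. By (1), there are vectors $o_{s,t}$, determined by $\mathcal I^c_s$ and $\hat x^s_s$, such that
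$$\delta_{s+t}=|Hz_{s,t}+o_{s,t}|^2\quad\text{on }\{\sigma_{s+1}=\dots=\sigma_{s+t}=0\}. \tag{10}$$
The process $(z_{s,t})_t$ is independent of $\mathcal I^s_s$ and has the law of $(z_t)_t$.

*Proof of Lemma 3:* If the inputs have finite second moments, completing the square gives
$$\sum_{k<N}\mathbf E[x_k^\top Qx_k+u_k^\top Ru_k]=NJ_0+\sum_{k<N}\mathbf E\delta_k+\mathbf E[x_0^\top Sx_0]-\mathbf E[x_N^\top Sx_N]. \tag{11}$$
For the inequality we may assume $J<\infty$. Choose $K$ so that $A-KQ^{1/2}$ is Schur stable, and write
$$x_{k+1}=(A-KQ^{1/2})x_k+KQ^{1/2}x_k+Bu_k+w_k.$$
Since $J<\infty$ and $R\succ0$, this yields $\sum_{k<N}\mathbf E|x_k|^2=O(N)$. Hence $\mathbf E|x_N|^2$ is bounded along a subsequence. Dividing (11) by $N$ along this subsequence proves the inequality.

Now suppose that $\mathbf E\delta_k$ is bounded. Then so is $\mathbf E|u_k+Lx_k|^2$. We have $x_{k+1}=(A-BL)x_k+B(u_k+Lx_k)+w_k$ with $A-BL$ Schur stable, so $\mathbf E|x_k|^2$ is bounded. Equality then follows from (11). ∎

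*Proof of Theorem 4:* Multiplying the law $\mathcal N(0,\Theta)$ by $\exp(-z^\top Yz)$ gives
$$\det(I+2\Theta Y)^{-1/2}\,\mathcal N\big(0,(I+2\Theta Y)^{-1}\Theta\big).$$
This includes singular $\Theta$, as one sees by writing $z=\Theta^{1/2}g$ with $g$ standard Gaussian. By induction, for $t\le\mathrm T$,
$$q_t=\mathbf E\exp\Big(-\sum_{i\le t}z_i^\top Y_iz_i\Big).$$
Let $\mathbf E_t$ denote expectation under the law with density $q_t^{-1}\exp(-\sum_{i\le t}z_i^\top Y_iz_i)$. The same induction shows that $z_t\sim\mathcal N(0,\Sigma_t)$ under this law.

After a transmission at time $s$, we have $\varepsilon_{s+t}=z_{s,t}$ until the next one, whatever the inputs are. The transmission times therefore form a renewal process whose intervals exceed $t$ with probability $q_t$. Given the history up to $s$ and silence through $s+t$, the error $\varepsilon_{s+t}$ has law $\mathcal N(0,\Sigma_t)$. This proves that Gaussianity is preserved. By (10), it also gives
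$$\mathbf E\delta_k\ge\sum_{t=1}^k\mathbf P(\sigma_{k-t}=1)\,q_tm_t$$
for every controller, with equality for $u_k=-L\hat x^c_k$.

The elementary renewal theorem gives the formula for $\bar\sigma$. The right side above is bounded by $\sum_tq_tm_t$, and its averages tend to $\bar\sigma\sum_tq_tm_t$ by dominated convergence. Lemma 3 completes the proof. ∎

*Proof of Lemma 6:* Fix $t$, and write $Hz_s=D_sg$ for $s\le t$, where $g$ is a standard Gaussian vector. With $K_t=\sum_{s\le t}D_s^\top D_s$,
$$\bar m_t(\lambda)=\operatorname{Tr}\big(D_t(I+2\lambda K_t)^{-1}D_t^\top\big).$$
Since $\ker K_t\subseteq\ker D_t$, diagonalizing $K_t$ shows that $\bar m_t$ decreases continuously and strictly from $d_t$ to $0$ whenever $d_t>0$. Thus $\lambda_t$ is well defined, and it is continuous and nonincreasing in $b$. It is positive exactly when $d_t>b$, and then $\bar m_t(\lambda_t)=b$.

(a) For $\lambda>0$, the map $\Theta\mapsto(I+2\lambda\Theta M)^{-1}\Theta$ is the Kalman covariance update with output matrix $H$ and noise covariance $I/(2\lambda)$. It is nondecreasing in $\Theta$ and nonincreasing in $\lambda$. With constant weights, the recursion (3) started at zero is therefore nondecreasing in $t$. Hence $\bar m_{t+1}(\lambda)\ge\bar m_t(\lambda)$, and so $\lambda_{t+1}\ge\lambda_t$.

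(b) The case $t<h$ is immediate. For $t\ge h$, put
$$\Omega_s=I+2\sum_{i\le s}\lambda_iD_i^\top D_i,\qquad\bar\Omega=I+2\lambda_tK_t.$$
Then $H\Sigma_sH^\top=D_s\Omega_s^{-1}D_s^\top$ and $b=\operatorname{Tr}(D_t\bar\Omega^{-1}D_t^\top)$. For $s<t$, condition (6) gives
$$\|D_s\Omega_t^{-1}D_s^\top\|\le\|D_s\Omega_s^{-1}D_s^\top\|\le m_s/\nu,$$
that is, $D_s^\top D_s\preceq(m_s/\nu)\,\Omega_t$. Together with (a), this yields
$$\Omega_t\preceq\bar\Omega\preceq\Omega_t+2\lambda_t\sum_{s<t}D_s^\top D_s\preceq(1+2Z_t/\nu)\,\Omega_t.$$
Invert these inequalities, multiply by $D_t$ and $D_t^\top$, and take traces.

(c) Jensen's inequality gives $q_{t-1}/q_t=\mathbf E_t\,\mathrm e^{\lambda_tc_t}\ge\mathrm e^{\lambda_tm_t}$. In particular,
$$\lambda_tq_tm_t\le q_{t-1}-q_t. \tag{12}$$
For $t\ge h$ we obtain $q_t\le \mathrm e^{-\lambda_hb}q_{t-1}$, and also $\sum_{t\ge h}q_tm_t\le1/\lambda_h$.

(d) Each $q_t$ is continuous in $b$. On an interval $[b_1,b_2]\subset(0,d_\infty)$, let $h'$ and $\lambda'$ be the values of $h$ and $\lambda_h$ at $b_2$. Then $q_t\le\mathrm e^{-\lambda'b_1}q_{t-1}$ for all $t\ge h'$, so $\sum_tq_t$ is continuous in $b$. As $b\uparrow d_\infty$, every $\lambda_t$ tends to $0$. Hence every $q_t$ tends to $1$, and $r_b\to0$.

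Now let $b<d_{h_0}$ and $t\ge h_0$. By the monotonicity in (a), $\Theta_t$ dominates the matrix $\Theta_{h_0}$ of the recursion with constant weight $\lambda_tM$. That matrix is the covariance of $z_{h_0}$, because $c_s=0$ almost surely for $s<h_0$. Thus $\operatorname{Tr}(M\Theta_t)\ge d_{h_0}$ and
$$q_t/q_{t-1}\le(1+2\lambda_{h_0}d_{h_0})^{-1/2}.$$
As $b\downarrow0$ we have $\lambda_{h_0}\to\infty$, so $\sum_{t\ge0}q_t\to h_0$. The intermediate value theorem finishes the proof. ∎

*Proof of Lemma 7:* Group the silent steps before time $N$ according to the preceding transmission. By (10),
$$\sum_{k<N}(1-\sigma_k)(\rho-\delta_k)\le\sum_{s<N}\sigma_s\sup_{t\ge0}\sum_{i=1}^t\big(\rho-|Hz_{s,i}+o_{s,i}|^2\big).$$
Conditioning on $\mathcal I^s_s$ fixes $\sigma_s$ and the offsets. The $s$-th term on the right therefore has expectation at most $G(\rho)\,\mathbf E\sigma_s$. We may assume $G(\rho)<\infty$. Since $\delta_k\ge0$,
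$$\sum_{k<N}\mathbf E\delta_k\ge\rho N-(\rho+G(\rho))\sum_{k<N}\mathbf E\sigma_k .$$
Lemma 3 now gives (7).

For (8), apply (10) with $s=k-1$ and $t=1$:
$$(1-\sigma_k)(\rho-\delta_k)\le\big(\rho-|H\eta_k+o_{k-1,1}|^2\big)_+ .$$
By Anderson's inequality, the right side has expectation at most $\mathbf E(\rho-c_1)_+$. Average over $k$ and use Lemma 3. ∎

*Proof of Lemma 8:* Denote the expectation by $E$, and let $s=s_1\ge s_2\ge\cdots$ be the eigenvalues of the covariance. Put $\beta=m/(2s)$. We have $x_+\le\mathrm e^{\beta x-1}/\beta$ and $\beta-\lambda\ge(m-1)/(2s)$. Hence
$$E\le\frac{\mathrm e^{\beta-1}}{\beta}\prod_j\Big(1+(m-1)\frac{s_j}{s}\Big)^{-1/2}\overset{(a)}{\le}\frac{\mathrm e^{\beta-1}}{\beta}\,m^{-\beta}\overset{(b)}{\le}\frac{2s}{\mathrm e\,m},$$
where (a) uses $1+(m-1)y\ge m^y$ for $y\in[0,1]$, and (b) uses $m\ge\mathrm e$. This is the second bound. If $s\le2/3$, it implies the first, because $\mathrm e\,m\ge\sqrt{2\pi m}$.

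Let $s>2/3$. Write $|g|^2=g_1^2+c'$, where $g_1\sim\mathcal N(0,s)$ is independent of $c'$. The density of $g_1$ times $\mathrm e^{\lambda g_1^2}$ is at most $(2\pi s)^{-1/2}$. Moreover,
$$\int(1-c'-x^2)_+\,dx=\tfrac43(1-c')_+^{3/2}\le\tfrac43\,\mathrm e^{-3c'/2}.$$
Since $s(3-2\lambda)\ge3s-1\ge1$, we obtain
$$E\le\frac{4}{3\sqrt{2\pi s}}\prod_{j\ge2}\big(1+(3-2\lambda)s_j\big)^{-1/2}\le\frac4{3\sqrt{2\pi}}\big(s+s(3-2\lambda)(m-s)\big)^{-1/2}\le\frac{4}{3\sqrt{2\pi m}}.$$
∎

*Proof of Lemma 9:* We bound each increment of the running maximum in the definition of $G(1)$.

*Step 1: a pathwise bound.* Fix the offsets. Put $X_i=1-|Hz_i+o_i|^2\le1$ and $\Xi_t=\sum_{i=1}^tX_i$, with $\Xi_0=0$. At step $t$, the running maximum of $\Xi$ increases by $(X_t-\ell_t)_+$, where
$$\ell_t=\max_{0\le j<t}\Xi_j-\Xi_{t-1}\ge0.$$
Set $\lambda_0=0$. Because the weights are nondecreasing,
$$\sum_{i<t}\lambda_iX_i=\sum_{j=1}^{t-1}(\lambda_j-\lambda_{j-1})(\Xi_{t-1}-\Xi_{j-1})\ge-\lambda_{t-1}\ell_t. \tag{13}$$
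Let $\chi(\lambda)=\exp((\lambda-1)_+)$. If $\ell_t\ge1$, the increment is zero. Otherwise,
$$(X_t-\ell_t)_+\le(X_t)_+(1-\ell_t)\le(X_t)_+\,\mathrm e^{-\ell_t}\le(X_t)_+\,\chi(\lambda_{t-1})\,\mathrm e^{-\lambda_{t-1}\ell_t}.$$
Put $U_t=\sum_{i\le t}\lambda_i$ and $\omega_t=\chi(\lambda_{t-1})\,\mathrm e^{U_{t-1}}\ge1$. In both cases, (13) gives
$$(X_t-\ell_t)_+\le\omega_t\,\big(1-|Hz_t+o_t|^2\big)_+\exp\Big(-\sum_{i<t}\lambda_i|Hz_i+o_i|^2\Big).$$
The right side is an even log-concave function of $(Hz_i+o_i)_{i\le t}$. By Anderson's inequality, its expectation is largest when the offsets vanish. Summing over $t$,
$$G(1)\le\sum_{t\ge1}\omega_tq_t\,\alpha_t,\qquad \alpha_t:=\mathbf E_t\big[(1-c_t)_+\,\mathrm e^{\lambda_tc_t}\big]. \tag{14}$$

*Step 2: the terms $\alpha_t$.* For $t\ge h$, the eigenvalues of $H\Sigma_tH^\top$ are $\mu/(1+2\lambda_t\mu)\le1/(2\lambda_t)$, where $\mu$ runs over the eigenvalues of $H\Theta_tH^\top$. Also $m_t\ge\mathrm e$. Lemma 8 and (6) give $\alpha_t\le\psi(m_t)\le\psi_0$.

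For $t<h$ we have $\omega_t=q_t=1$, $\lambda_t=0$ and $m_t\le\mathrm e$. If $m_t>0$, apply Lemma 8 to $\sqrt{\mathrm e/m_t}\,Hz_t$ to get
$$1-\alpha_t=\mathbf E\min\{1,c_t\}\ge\frac{m_t}{\mathrm e}\,\mathbf E\min\Big\{1,\frac{\mathrm e\,c_t}{m_t}\Big\}\ge\frac{m_t}{\mathrm e}(1-\psi_0)\ge m_tf(\mathrm e). \tag{15}$$
The resulting bound $1-\alpha_t\ge m_tf(\mathrm e)$ is trivial if $m_t=0$.

*Step 3: the factors $\omega_t$.* We claim that
$$\sum_{t\ge h}q_t(\omega_t-1)\le\frac1{\mathrm e-1}\sum_{t\ge h}q_t. \tag{16}$$
By telescoping, $\mathrm e^{U_{t-1}}-1=\sum_{s=h}^{t-1}(\mathrm e^{\lambda_s}-1)\,\mathrm e^{U_{t-1}-U_s}$. Since $\chi(\lambda_{t-1})\le\mathrm e^{\lambda_t}$,
$$\omega_t-1\le\chi(\lambda_{t-1})-1+\sum_{s=h}^{t-1}(\mathrm e^{\lambda_s}-1)\,\mathrm e^{U_t-U_s}.$$
For $t>s\ge h$, Lemma 6 with $b=\mathrm e$ gives
$$q_{s+1}\le q_s\,\mathrm e^{-\mathrm e\lambda_s},\qquad q_t\,\mathrm e^{U_t-U_s}\le q_s\,\mathrm e^{-(\mathrm e-1)\lambda_s(t-s)}.$$
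Exchanging the sums, and using $\chi(\lambda_{h-1})=1$, we bound the left side of (16) by $\sum_{s\ge h}q_s\,\kappa(\lambda_s)$, where
$$\kappa(\lambda)=(\chi(\lambda)-1)\,\mathrm e^{-\mathrm e\lambda}+\frac{\mathrm e^{\lambda}-1}{\mathrm e^{(\mathrm e-1)\lambda}-1}.$$
For $\lambda\le1$, the first term vanishes and the second is at most $1/(\mathrm e-1)$ by convexity of the exponential. For $\lambda>1$,
$$\kappa(\lambda)\le\mathrm e^{-\mathrm e}+\mathrm e^{-(\mathrm e-2)}<0.07+0.49<\frac1{\mathrm e-1}.$$
This proves (16).

By Step 2 and (16), the terms of (14) with $t\ge h$ sum to at most
$$\sum_{t\ge h}q_t\Big(\psi(m_t)+\frac{\psi_0}{\mathrm e-1}\Big)=\sum_{t\ge h}q_t\big(1-m_tf(m_t)\big).$$
The terms with $t<h$ are bounded by (15), and the lemma follows. ∎

*Proof of Lemma 10:* By Lemma 6, $Z_t$ is nondecreasing and tends to infinity. Fix $\zeta\ge0$, and let $j$ be the first index with $Z_j>\zeta$. By (12) and summation by parts,
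$$\sum_{t=1}^{j-1}q_tm_tZ_t\le\sum_{t=1}^{j-1}(q_{t-1}-q_t)\,a_{t-1}=\sum_{t=1}^{j-1}q_tm_t-q_{j-1}a_{j-1}.$$
For $t\ge j$ we have $\zeta<\lambda_ja_{j-1}\le\lambda_ta_{j-1}$. Using (12) again,
$$\zeta\sum_{t\ge j}q_tm_t\le a_{j-1}\sum_{t\ge j}\lambda_tq_tm_t\le q_{j-1}a_{j-1}.$$
Adding the two inequalities and normalizing gives
$$\vartheta(\zeta):=\mathbf E\min\{Z,\zeta\}\le\mathbf P(Z\le\zeta).$$
The function $\vartheta$ is Lipschitz, $\vartheta(0)=0$, and $\vartheta'(\zeta)=\mathbf P(Z>\zeta)$ almost everywhere. Thus $\vartheta'+\vartheta\le1$, and integration gives
$$\vartheta(\zeta)\le1-\mathrm e^{-\zeta}=\mathbf E\min\{\xi,\zeta\}.$$
The claim follows from $\Phi''\ge0$ and the identity $\Phi(x)=\Phi(0)-\int_0^\infty\Phi''(\zeta)\min\{x,\zeta\}\,d\zeta$. ∎

*Proof of Theorem 11:* For (a) and (b), multiply $Q$, $R$ and $b$ by the same positive constant. This leaves the trigger unchanged and scales all costs equally, so we may assume $b=\mathrm e$.

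In both cases below, $f$ is decreasing and convex on $[\mathrm e,\infty)$, with $f'(\infty)=0$. Apply in turn (7) with $\rho=1$, Lemma 9, Lemma 6(b) and Lemma 10:
$$\begin{aligned}\Delta^\star(r_b)&\ge r_b\Big(\sum_{t\ge1}q_t-G(1)\Big)\ge r_b\sum_{t\ge1}q_tm_t\,f(\max\{m_t,\mathrm e\})\\&\ge\Delta_b\,\mathbf Ef\big(\mathrm e(1+2Z/\nu)\big)\ge\Delta_b\,\mathbf Ef\big(\mathrm e(1+2\xi/\nu)\big).\end{aligned}\tag{17}$$

(a) Take $\nu=1$ and $\psi(m)=\frac43(2\pi m)^{-1/2}$. Then $\psi_0=0.3226\ldots$, and $\beta_0:=1-\psi_0/(\mathrm e-1)=0.8122\ldots$. On $[\mathrm e,\infty)$,
$$f'(m)=-\frac{\beta_0-\frac32\psi(m)}{m^2}<0,\qquad f''(m)=\frac{2\beta_0-\frac{15}4\psi(m)}{m^3}>0.$$
The required expectations are standard integrals:
$$\mathbf E(1+2\xi)^{-1}=\frac{\sqrt{\mathrm e}}2\int_{1/2}^\infty\frac{\mathrm e^{-y}}y\,dy=0.4614\ldots,$$
$$\mathbf E(1+2\xi)^{-3/2}=1-\sqrt{\mathrm e}\int_1^\infty\mathrm e^{-y^2/2}\,dy=0.3443\ldots.$$
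Therefore $\mathrm e\cdot\mathbf Ef(\mathrm e(1+2\xi))\ge0.81\cdot0.46-0.33\cdot0.35>1/4$, and (17) proves (a).

(b) Take $\psi=2/(\mathrm e\nu)$. Then $f(m)=\big(1-\frac2{(\mathrm e-1)\nu}\big)/m$, and $2/(\mathrm e-1)<6/5$. Jensen's inequality gives $\mathbf E(1+2\xi/\nu)^{-1}\ge\nu/(\nu+2)$. Inserting this in (17) proves (b).

(c) Let $\mu_j$ be the eigenvalues of $H\Pi H^\top$. Then
$$\varphi(\lambda):=\mathbf E\,\mathrm e^{-\lambda c_1}=\prod_j(1+2\lambda\mu_j)^{-1/2},\qquad\bar m_1(\lambda)=\sum_j\frac{\mu_j}{1+2\lambda\mu_j}.$$
Choose $0<\lambda<\lambda'$ with $\varphi(\lambda)=(1-r)/r$ and $\varphi(\lambda')=1-r$, and put $m'=\bar m_1(\lambda')$. By (4), the trigger with $\mathrm T=1$ and weight $\lambda M$ has rate $r$ and $\Delta=(1-r)\bar m_1(\lambda)$. The function
$$\bar m_1(\lambda)/\varphi(\lambda)^2=\sum_j\mu_j\prod_{i\ne j}(1+2\lambda\mu_i)$$
is nondecreasing. Hence $\Delta\le(1-r)\,m'/r^2$.

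For the lower bound, let $y_j=2\lambda'\mu_j/(1+2\lambda'\mu_j)\in[0,1]$. Then
$$\frac{\varphi(\lambda')}{\varphi(\mathrm e\lambda')}=\prod_j\big(1+(\mathrm e-1)y_j\big)^{1/2}\ge\prod_j\mathrm e^{y_j/2}=\mathrm e^{\lambda'm'}.$$
Take $\rho=(m'+1/\lambda')/\mathrm e$. Using $x_+\le\mathrm e^{\beta x-1}/\beta$ with $\beta=\mathrm e\lambda'$,
$$\mathbf E(\rho-c_1)_+\le\frac{\mathrm e^{\lambda'm'}\varphi(\mathrm e\lambda')}{\mathrm e\lambda'}\le\frac{1-r}{\mathrm e\lambda'}.$$
Now (8) gives $\Delta^\star(r)\ge(1-r)\,m'/\mathrm e$, which proves (c). Since $\Delta^\star$ is nonincreasing, this also shows that $\Delta^\star(r)>0$ for all $r<1$ when $d_1>0$.

It remains to deduce (9). If $r\ge1/h_0$, take zero weights and a finite time-out with $1/r\le\mathrm T+1\le h_0$. This trigger has $\bar\sigma\le r$ and $\Delta=0$. If $r<1/h_0$ and $r\le1/2$, use (a) and Lemma 6(d). If $1/2<r<1/h_0$, then $h_0=1$ and (c) applies. ∎

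*Proof of Theorem 13:* (a) For this plant the Riccati equations give $M=\Pi=I$. Consider a Gaussianity-preserving design, and let $p_k=\mathbf P(\sigma_k=0\mid\mathcal I^c_{k-1})$.

By (1), the density of $\hat x^s_k$ given $\mathcal I^c_{k-1}$ is at most $(2\pi)^{-n/2}$. After conditioning also on $\sigma_k=0$, the density is at most $(2\pi)^{-n/2}/p_k$. It is Gaussian, so its covariance $\Sigma$ satisfies $\det\Sigma\ge p_k^2$. Hence $\operatorname{Tr}\Sigma\ge np_k^{2/n}$, and $\mathbf E\delta_k\ge n\,\mathbf Ep_k^{1+2/n}$. Jensen's inequality and Lemma 3 give
$$\Delta^{\rm G}(r)\ge n(1-r)^{1+2/n}.$$

For comparison, let the sensor be silent only at the first step after a transmission, and then exactly when $|\eta_k|\le\varrho$. Use $u_k=-L\hat x^c_k$, and choose $\varrho$ so that $\mathbf P(|\eta_k|\le\varrho)=(1-r)/r$. This design has rate $r$. As $r\uparrow1$,
$$1-r\sim\frac{(\varrho^2/2)^{n/2}}{\Gamma(1+n/2)},\qquad \Delta=r\,\mathbf E\big[|\eta_k|^2\mathbf 1_{\{|\eta_k|\le\varrho\}}\big]\sim(1-r)\frac{n\varrho^2}{n+2}.$$
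Thus $\Delta^\star(r)\le(1+o(1))\,n(1-r)^{1+2/n}/\gamma_n$. Stirling's formula gives $\gamma_n\to\mathrm e$.

(b) Write $r=1/(h_0+p)$ with $0<p<1$. Under a time-triggered design, condition on the seeds. By (10), a step that comes $t$ steps after the last transmission has conditional mean of $\delta_k$ at least $d_t$. Each transmission accounts for at most $h_0$ steps with $0\le t<h_0$. Lemma 3 therefore gives
$$\Delta^{\rm T}(r)\ge(1-h_0r)\,d_{h_0}=rp\,d_{h_0}.$$
The trigger with $Y_t=\lambda M$, $\mathrm T=h_0$ and $q_{h_0}=p$ has rate $r$ and excess cost $rp\,\bar m_{h_0}(\lambda)$. As $p\to0$ we have $\lambda\to\infty$, so $\bar m_{h_0}(\lambda)\to0$.

(c) Take $A=\alpha I_n$ with $\alpha^2=n2^{n-1}$, and let $B,C,W,V,Q,R$ equal $I_n$. Then $M$ and $\Pi$ are positive multiples of $I$. After rescaling errors, costs and $\lambda$, we may take $M=\Pi=I$ in (3).

The trigger with $Y_1=0$, $Y_2=I/2$ and $\mathrm T=2$ has $m_1=n$, $m_2\le n$ and some rate $r<1/2$. Hence $0<\Delta^\star(r)\le n$.

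Now consider a trigger with $Y_t=\lambda I$ and rate below $1/2$, and put $\bar q=\sum_{t\ge2}q_t$. By (4), $\bar q>1-q_1$, so $\mathrm T\ge2$. Here $\Theta_t=\theta_tI$ with $\theta_t$ nondecreasing, and
$$q_1=(1+2\lambda)^{-n/2},\qquad\theta_2=1+\frac{\alpha^2}{1+2\lambda}.$$
Put $y=2\lambda\theta_2$. For $t\ge2$ we have $m_t\ge m_2=n\theta_2/(1+y)$. We also have $q_t\le(1+y)^{-n/2}q_{t-1}$, with equality at $t=2$. By (4),
$$\Delta\ge\frac{m_2\,\bar q}{2+\bar q}\ge\frac{m_2\min\{\bar q,1\}}3.$$

If $y\le1$, then $2\lambda\le1$. Hence $m_2\ge n\alpha^2/4$ and $\bar q\ge q_2\ge2^{-n}$, which gives $\Delta\ge n^2/24$.

If $y>1$, then $m_2\ge n/(4\lambda)$ and $\bar q\le q_1\le1$. Together with $\bar q>1-q_1$, this forces $q_1>1/2$. By Bernoulli's inequality,
$$\bar q>1-q_1=q_1\big((1+2\lambda)^{n/2}-1\big)\ge n\lambda/2.$$
Again $\Delta\ge n^2/24$. In both cases, $\Delta\ge(n/24)\,\Delta^\star(r)$. ∎
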